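\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Frequency-Weighted Minimax Penalties and the Worst-Case $H_2$ Cost
of One Causal Time-Invariant Uncertainty Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a penalized distributional opponent measures the stochastic cost of unmodeled dynamics.
We consider a stable discrete-time linear closed loop with one unstructured block that is causal, linear time-invariant and norm-bounded, and we assume that the small-gain condition holds with margin $\eta$.
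The opponent's penalty is allowed to depend on frequency, and choosing the best penalty is a convex problem.
When the block has a single input or a single output, we prove that this problem gives the worst-case $H_2$ cost exactly.
For a block of size $a\times b$, we use two matrix-valued penalties and prove that the cost is overestimated by a factor of at most $\min\{8\min(a,b),\,16\ln(25/\eta)\}$.
Both orders of growth occur for this bound, and computing the exact cost is NP-hard for blocks of unrestricted size.
By contrast, a constant penalty, as used in Wasserstein minimax control, can lose a factor of order $1/\eta$ for a scalar block, and so can any bound that ignores causality.
The results evaluate a given feedback loop.
They also give convex designs of estimators and feedforward filters, but not of feedback controllers.
\end{abstract}

\section{Introduction}

A model of a stochastic system can be wrong about its noise or about its dynamics.
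Linear-quadratic-Gaussian control offers no guarantee against the second kind of error~\cite{Doyle1978}, while the $H_\infty$-method protects against it by discarding the statistics of the noise.
The \emph{robust $H_2$ problem} asks for the quantity between the two: the largest mean-square cost that unmodeled dynamics of a given gain can cause.
Its natural form takes these dynamics to be causal and linear time-invariant (LTI), like the plant itself.
The focus of this work is to characterize that cost for one unstructured block.

Our starting point is the literature on distributionally robust control~\cite{Petersen2000,Yang2021}.
Kim and Yang~\cite{Kim2020,Kim2023} let an opponent change the distribution of the disturbance at a price proportional to the squared Wasserstein distance from a nominal distribution.
They found that the optimal gain is an $H_\infty$ gain, and they proposed this fact as a link between stochastic and robust control.
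Later exact results~\cite{Taskesen2025,Nylof2026} also concern ambiguous noise in a known plant.
Since a main purpose of the $H_\infty$-method is to handle unmodeled dynamics, the link raises a question: does such an opponent put the correct price on them?

Several upper bounds on the robust $H_2$ cost are available; see the survey~\cite{Paganini2000}.
Bounds with constant multipliers~\cite{Stoorvogel1993,Zhou1994} use causality but not time invariance.
The frequency-domain condition of Paganini~\cite{Paganini1999} uses time invariance but not causality, and it can be conservative by a dimension-dependent factor~\cite{Sznaier2002}.
Dynamic multipliers can use both properties~\cite{Feron1997,Paganini2000}.
To our knowledge, no such bound has been proved exact for a general loop with a causal LTI block, even a scalar one.

In this paper, we let the penalty depend on frequency and prove the missing converse statements.
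Let $J^\star$ be the worst-case cost for one $a\times b$ block, $\bar J$ the value of the resulting convex problem, $r=\min\{a,b\}$, and $\eta>0$ the small-gain margin.
If $r=1$, then $\bar J=J^\star$.
In this case the upper bound is of the known dynamic-multiplier type, and its exactness is the new part.
For every $r$, we show that
\[
J^\star\le\bar J\le\min\{8r,\ 16\ln(25/\eta)\}\,J^\star ,
\]
where the logarithmic factor does not depend on any dimension.
Neither order can be improved for $\bar J$.
We also prove that computing $J^\star$ is NP-hard when $r$ is part of the input, although the block is unstructured.

The reason behind these results is that a long delay acts as a source of independent randomness.
A deterministic LTI block can therefore imitate a randomizing opponent, provided that the opponent's distribution is the boundary distribution of an analytic function.
The substitution that we use for this purpose comes from the theory of analytic discs~\cite{Poletsky1991,Bu1992}.
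The use of two matrix constraints, and a fourth-moment estimate, come from the noncommutative Grothendieck inequality~\cite{Haagerup1985,Naor2014}; see also~\cite{Anstreicher2000}.
Our main technical step is a rounding procedure that preserves analyticity, the mean and the norm bound at the same time.

Section~\ref{sec:setup} formulates the problem.
Sections~\ref{sec:single} and~\ref{sec:multi} treat the single-channel and multi-channel cases.
Section~\ref{sec:wass} relates the results to Wasserstein minimax control, and Section~\ref{sec:ex} gives two examples.

\section{The Setup}\label{sec:setup}

\subsection{Unmodeled Dynamics in Stochastic Systems}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad w_t=\hat w_t+p_t,\qquad p=\Delta q,\qquad q_t=Cx_t+Du_t .
\end{equation}
The nominal disturbance $\hat w_t$ is i.i.d.\ with zero mean and finite covariance $\Sigma$; for instance, it may follow a centered empirical distribution.
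The block $\Delta$ represents the unmodeled dynamics.
Fix a stabilizing finite-dimensional LTI controller, let $y_t:=(Q^{1/2}x_t,R^{1/2}u_t)$, and write $\hat w=\Sigma^{1/2}\xi$, where $\xi$ is white with unit covariance.
The closed loop then has the form
\begin{equation}\label{loop}
q=Lp+H\xi,\qquad y=Gp+F\xi,\qquad p_t\in\mathbb{R}^a,\quad q_t\in\mathbb{R}^b .
\end{equation}
All of our results are stated for~\eqref{loop} with arbitrary stable real-rational $L,H,G,F$.

The variable $z$ denotes the unit delay, so causal stable systems are analytic in the unit disc $\mathbb{D}$.
A function on the unit circle $\T$ is \emph{symmetric} if $X(\bar z)=\overline{X(z)}$, that is, if its Fourier coefficients are real.
The spaces $H_2$ and $H_\infty$ consist of symmetric functions.
An integral without limits is taken over $\T$ with respect to normalized arc length $m$.
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|X\|_2^2:=\int|X|^2$, and $\re X:=(X+X^*)/2$.
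The argument $z$ is often omitted.

\begin{assumption}\label{ass}
The margin $\eta:=1-\|L\|_\infty$ is positive.
\end{assumption}

This is the small-gain condition for robust stability, and it is in force throughout the paper.
The worst-case steady-state value of $\E|y_t|^2$ is
\begin{equation}\label{cost}
J^\star:=\sup\big\{\|F+G\Delta(I-L\Delta)^{-1}H\|_2^2 \;:\; \Delta\in H_\infty^{a\times b},\ \|\Delta\|_\infty\le1\big\}.
\end{equation}

\subsection{A Minimax Problem with Frequency-Weighted Penalties}

We describe the block by its closed-loop response $Y=\Delta(I-L\Delta)^{-1}$.
For $z\in\T$ and $Y\in\mathbb{C}^{a\times b}$, define
\[
f(Y):=|F+GYH|^2,\quad
g_1(Y):=(I+LY)^*(I+LY)-Y^*Y,\quad
g_2(Y):=(I+YL)(I+YL)^*-YY^* .
\]
Let $N_a:=I-L^*L$ and $N_b:=I-LL^*$, both of which are at least $\eta I$, and put
\[
Z(z,Y):=N_a^{1/2}YN_b^{1/2}-L^* .
\]
Since $LN_a^{1/2}=N_b^{1/2}L$, expansion gives
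\begin{equation}\label{ball}
I-Z^*Z=N_b^{1/2}g_1N_b^{1/2},\qquad I-ZZ^*=N_a^{1/2}g_2N_a^{1/2}.
\end{equation}
Thus, the conditions $g_1\succeq0$, $g_2\succeq0$ and $\|Z\|\le1$ are equivalent.
The following change of variables is classical.

\begin{lemma}\label{lem:param}
The responses $Y$ generated by the blocks in~\eqref{cost} form the convex set
\[
\mathcal{Y}:=\{Y\in H_\infty^{a\times b}:\|Z(z,Y(z))\|\le1\text{ a.e. on }\T\}.
\]
Hence $J^\star=\sup_{Y\in\mathcal{Y}}\int f(Y)$.
\end{lemma}

\begin{proof}
If $Y=\Delta(I-L\Delta)^{-1}$, then $g_1=(I+LY)^*(I-\Delta^*\Delta)(I+LY)\succeq0$.
Conversely, $g_1\succeq0$ and $\|L\|\le1$ give
\begin{equation}\label{pr}
I+LY+(LY)^*\succeq0
\end{equation}
on $\T$, and therefore in $\mathbb{D}$.
It follows that $(I+LY)^{-1}\in H_\infty$, and $\Delta:=Y(I+LY)^{-1}$ is a contraction with response $Y$.
\end{proof}

This is still the maximization of a convex function.
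We now replace the block by an opponent who chooses a \emph{distribution} of responses.
An opponent's policy is a pair $\gamma=(Y,\Phi)$.
Here $Y$ is a matrix polynomial with real coefficients, and $\Phi$ is a symmetric trigonometric polynomial that is positive semi-definite (PSD) on $\T$.
At frequency $z$, the response is $Y(z)+\delta$, where $\delta$ has zero mean and $\E[\vect\delta\,(\vect\delta)^*]=\Phi(z)$.
The expectations $\E f$, $\E g_1$ and $\E g_2$ depend only on $\gamma$.

The opponent is not constrained, but pays penalties $\alpha(z)\in\mathbb{C}^{b\times b}$ and $\beta(z)\in\mathbb{C}^{a\times a}$.
These range over symmetric trigonometric polynomials that are PSD on $\T$.
Our minimax problem is
\begin{equation}\label{opt}
\bar J:=\inf_{\alpha,\beta}V(\alpha,\beta),\qquad
V(\alpha,\beta):=\sup_\gamma\int\E\big[f+\tr(\alpha g_1)+\tr(\beta g_2)\big].
\end{equation}
The function $V$ is a supremum of affine functions, so~\eqref{opt} is convex.
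We call $\gamma$ \emph{admissible} if $\E g_1\succ0$ and $\E g_2\succ0$ on $\T$.

\begin{lemma}\label{lem:dual}
We have
\[
J^\star\le\bar J=\sup\Big\{\int\E f:\gamma\text{ is admissible}\Big\}<\infty .
\]
The same statement holds if $\beta$ is fixed at zero and the condition on $\E g_2$ is dropped.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

For a policy $\gamma$ and a frequency $z$, let $Z_0:=Z(z,Y(z))$ and $\Theta:=N_a^{1/2}\delta N_b^{1/2}$.
By~\eqref{ball}, the two admissibility conditions read
\begin{equation}\label{two}
\E\,\Theta^*\Theta\prec I-Z_0^*Z_0,\qquad \E\,\Theta\Theta^*\prec I-Z_0Z_0^* .
\end{equation}
Either one implies $\|Z_0\|<1$.
The expected cost splits as
\begin{equation}\label{split}
\E f=f(Y)+\E\,\Q_z(\Theta),\qquad \Q_z(\Theta):=|GN_a^{-1/2}\Theta N_b^{-1/2}H|^2 .
\end{equation}
The first term is attained by an actual block.
It remains to find out how much of the second term a block can add.

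\section{Single-Channel Case}\label{sec:single}

A \emph{disc through $Z_0$} is an analytic map $\Psi$ from a polydisc $\mathbb{D}^d$ to the $a\times b$ contractions with $\Psi(0)=Z_0$.
For a PSD Hermitian form $\Q$, its \emph{$\Q$-variance} is the mean of $\Q(\Psi-Z_0)$ over $\T^d$.
By Parseval's identity, this is the sum of $\Q$ over the nonconstant Taylor coefficients of $\Psi$.

The next lemma holds for all $a$ and $b$.
It shows that discs chosen separately at each frequency can be combined into one causal LTI block.
The auxiliary variable of the discs is implemented as a long delay $z^N$.

\begin{lemma}\label{lem:delay}
Let $Y\in\mathcal{Y}$ be a polynomial, and let $\phi:\T\to\mathbb{R}$ be continuous and symmetric.
Suppose that for every $z\in\T$ there is a disc through $Z(z,Y(z))$ whose $\Q_z$-variance is at least $\phi(z)$.
Then
\[
J^\star\ge\int\big(f(Y)+\phi\big).
\]
\end{lemma}

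\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

When $b=1$, the function $g_1$ is scalar and $H$ is a row.
Define the critical penalty at frequency $z$ by
\[
\bar\lambda(z):=|H|^2\,\lambda_{\max}\big(N_a^{-1/2}G^*GN_a^{-1/2}\big).
\]
It is the least $\alpha$ for which $f+\alpha g_1$ is concave in $Y$.

\begin{theorem}[Exact cost]\label{thm:exact}
Suppose that Assumption~\ref{ass} holds and that $\min\{a,b\}=1$.
Then $\bar J=J^\star$.
More precisely, if $b=1$, then
\begin{equation}\label{exact}
J^\star=\inf_\alpha V(\alpha,0)=\max_{Y\in\mathcal{Y}}\int\big[f(Y)+\bar\lambda\,g_1(Y)\big],
\end{equation}
and the last problem maximizes a concave function over a convex set.
If $a=1$, then~\eqref{exact} holds for the transposed system.
\end{theorem}

\begin{proof}
Transposition preserves $J^\star$ and exchanges the roles of $g_1$ and $g_2$, so we may assume that $b=1$.
Take a policy with $\E g_1>0$ on $\T$, and fix $z$.
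Let $\mu$ be the largest eigenvalue of $\Q_z$ on $\mathbb{C}^a$, with unit eigenvector $v$.
The first inequality in~\eqref{two} gives
\[
\E\,\Q_z(\Theta)\le\mu\,(1-|Z_0|^2).
\]
Write $Z_0=cv+Z_\perp$ with $Z_\perp\perp v$, and let $\varrho:=(1-|Z_\perp|^2)^{1/2}>|c|$.
Then
\[
\Psi(\zeta):=Z_\perp+\varrho\,\frac{c+\varrho\zeta}{\varrho+\bar c\zeta}\,v
\]
is a disc through $Z_0$.
The coefficient of $v$ has mean $c$ and modulus $\varrho$ on $\T$.
The $\Q_z$-variance of $\Psi$ is therefore $\mu(\varrho^2-|c|^2)=\mu(1-|Z_0|^2)$.
Lemma~\ref{lem:delay} with $\phi(z)=\E\,\Q_z(\Theta)$ yields $J^\star\ge\int\E f$.
By Lemma~\ref{lem:dual},
\[
J^\star\le\bar J\le\inf_\alpha V(\alpha,0)\le J^\star .
\]

We turn to the last expression in~\eqref{exact}.
The maximum exists because $\mathcal{Y}$ is weakly compact in $H_2$ and the objective is concave and continuous.
It is at least $J^\star$ because $g_1\ge0$ on $\mathcal{Y}$.
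If $\alpha<\bar\lambda$ at some frequency, then a large covariance concentrated near that frequency and its conjugate shows that $V(\alpha,0)=\infty$.
Otherwise, $f+\bar\lambda g_1\le f+\alpha g_1$ on $\mathcal{Y}$, and polynomials are dense in $H_2$.
In both cases the maximum is at most $V(\alpha,0)$.
\end{proof}

The dimensions of the state, the noise and the output are unrestricted in Theorem~\ref{thm:exact}.
Formula~\eqref{exact} has a simple reading.
The block first produces a prompt response $Y$, and it then spends its unused gain on late echoes, which add $\bar\lambda g_1(Y)$ to the cost.

\section{Multi-Channel Case}\label{sec:multi}

\subsection{An Approximation Guarantee}

Let $r:=\min\{a,b\}$.
For $r>1$, a distribution satisfying~\eqref{two} may have a larger variance than every disc.
The following lemma bounds the loss.

\begin{lemma}\label{lem:round}
Let $\Q$ be a PSD Hermitian form on $\mathbb{C}^{a\times b}$, and let $Z_0$ and $\Theta$ satisfy~\eqref{two}.
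Then there is a disc through $Z_0$ whose $\Q$-variance is at least $\E\,\Q(\Theta)/(8\ell)$, where $\ell=r$.
If $\|Z_0\|\le1-\eta/2$, the same holds with $\ell=\ln(25/\eta)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}[Approximation]\label{thm:approx}
Suppose that Assumption~\ref{ass} holds.
Then, for all $a$ and $b$,
\[
J^\star\le\bar J\le\min\{8r,\ 16\ln(25/\eta)\}\,J^\star .
\]
\end{theorem}

\begin{proof}
Let $\gamma$ be admissible.
Lemmas~\ref{lem:delay} and~\ref{lem:round}, together with~\eqref{split}, give
\[
J^\star\ge\int\Big[f(Y)+\frac{1}{8r}\E\,\Q_z(\Theta)\Big]\ge\frac1{8r}\int\E f .
\]
Next, consider the policy that uses $\gamma$ with probability $1/2$ and the zero response otherwise.
It has mean $Y/2$ and covariance $\Phi/2+\vect Y(\vect Y)^*/4$.
It is admissible because $g_1(0)=I$ and $g_2(0)=I$, and its cost is at least $\frac12\int\E f$.
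Since $Z$ is affine and $\|Z(z,0)\|\le1-\eta$, we have $\|Z(z,Y/2)\|\le1-\eta/2$.
Applying the same argument to this policy with $\ell=\ln(25/\eta)$ gives $J^\star\ge\int\E f/(16\ell)$.
The result follows from Lemma~\ref{lem:dual}.
\end{proof}

The two theorems also apply to design problems in which the uncertain loop $L$ is fixed.
For estimation, this is the setting of the multiplier method in~\cite{Scherer2008}.

\begin{cor}[Estimation and feedforward]
Suppose that Assumption~\ref{ass} holds, and let $K$ range over a convex set of stable real-rational filters.
Suppose that either $(L,H)$ is fixed and $(G,F)$ is affine in $K$, or $(L,G)$ is fixed and $(H,F)$ is affine in $K$.
Then $V$ is jointly convex in $(K,\alpha,\beta)$.
Its infimum equals $\inf_KJ^\star$ if $r=1$, and in general it exceeds $\inf_KJ^\star$ by at most the factor in Theorem~\ref{thm:approx}.
\end{cor}

\begin{proof}
For fixed $\gamma$, the term $\E f$ is convex in $K$.
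The other terms in~\eqref{opt} are independent of $K$ and linear in $(\alpha,\beta)$.
Now apply Theorems~\ref{thm:exact} and~\ref{thm:approx} for each $K$.
\end{proof}

\subsection{Tightness and Hardness}

Both orders of growth in Theorem~\ref{thm:approx} are necessary for the bound $\bar J$.

\begin{proposition}\label{prop:tight}
There is an absolute constant $c>0$ with the following property.
For every $n\ge1$, some system with $a=b=n$, scalar $\xi$ and $y$, and $\eta\ge4^{-n}/2$ satisfies $\bar J\ge c\,n\,J^\star>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

Moreover, no polynomial-time method can be exact for all block sizes unless $\mathrm{P}=\mathrm{NP}$.
This differs from robust $H_\infty$ performance, which is a convex problem for one unstructured block.

\begin{theorem}[Hardness]\label{thm:hard}
Computing $J^\star$ to inverse-polynomial additive accuracy is NP-hard when $a=b$ is part of the input.
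This holds even if $L=0$ and $F,G,H$ are constant rational matrices.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Relations to Wasserstein Minimax Control}\label{sec:wass}

In this section, we express the single-input result in the time domain.
Let $b=1$, and associate with $\gamma=(Y,\Phi)$ the displacement
\begin{equation}\label{disp}
p=YH\xi+n ,
\end{equation}
where $n$ is a zero-mean stationary Gaussian process that is independent of $\xi$ and has spectral density $|H|^2\Phi$.
Thus, the opponent reacts causally to the nominal signal $H\xi$ and may also inject noise.

\begin{cor}[Filtered transport cost]\label{cor:wass}
Suppose that Assumption~\ref{ass} holds, $b=1$, and $H(z)\ne0$ on $\T$.
Then, in steady state,
\begin{equation}\label{game}
J^\star=\inf_\Lambda\ \sup_\gamma\ \E\big[\,|y_t|^2+|(\Lambda q)_t|^2-|(\Lambda p)_t|^2\,\big],
\end{equation}
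where $\Lambda$ ranges over stable real-rational scalar filters and $p$ is given by~\eqref{disp}.
\end{cor}

\begin{proof}
The traces of the spectral densities of $y$, $q$ and $p$ are $\E f$, $|H|^2\E|1+L(Y+\delta)|^2$ and $|H|^2\E|Y+\delta|^2$, respectively.
The supremum in~\eqref{game} is therefore the expression $V(\alpha,0)$ with $\alpha=|\Lambda|^2|H|^2$.
It is at least $J^\star$ by the first step of Appendix~\ref{app:dual}, which only needs $\alpha$ to be continuous and nonnegative.
By spectral factorization, every nonnegative symmetric trigonometric polynomial $\alpha$ has this form.
Theorem~\ref{thm:exact} completes the proof.
\end{proof}

In the system~\eqref{sys}, we have $p_t=w_t-\hat w_t$.
For a constant filter $\Lambda=\sqrt\lambda$, the last term in~\eqref{game} is $\lambda\E|w_t-\hat w_t|^2$.
This is the transport cost whose minimum over couplings defines the penalty in~\cite{Kim2020}.
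The middle term adds $\lambda|q_t|^2$ to the running cost.
Hence, for a scalar $q$, a quadratic transport penalty prices causal LTI dynamics exactly once it is measured through a suitable filter.
The condition $\alpha\ge\bar\lambda$ is a frequency-wise counterpart of the eigenvalue condition on the penalty in~\cite[Assumption~1]{Kim2020}.

The Riccati structure is also retained.
Fix the degrees of $\alpha$ and $\beta$, and suppose that the integrand in~\eqref{opt} is strictly concave in $Y$ at every frequency.
Then $\Phi=0$ is optimal.
Viewing the coefficients of $\vect Y$ as an input sequence turns $V$ into a linear-quadratic problem for a stable system, with weights that are affine in $(\alpha,\beta)$.
Its value is given by the stabilizing solution of an algebraic Riccati equation~\cite{Molinari1975}, or equivalently by a dissipation inequality that is linear in the storage matrix and the penalties.
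Whenever $V$ is finite, strict concavity can be obtained by adding $\varepsilon I$ to $\alpha$, which raises $V$ by $O(\varepsilon)$.
Thus, $\bar J$ is the limit of a nonincreasing sequence of finite semidefinite programs.
We do not claim a rate of convergence.

\section{Examples}\label{sec:ex}

Two scalar examples show that both causality and frequency weighting are needed.
In each, $F=G=z$ and $H=L$, so the cost of a block is $\|(1-\Delta L)^{-1}\|_2^2$.
Both have the form~\eqref{sys} with a shift register as the state and $u=0$.
Let $\kappa:=1-\eta\in(0,1)$.

First, let $L=\kappa z$.
Integrating $g_1\ge0$ gives $(1-\kappa^2)\|Y\|_2^2\le1$, with equality for $\Delta=1$.
Hence $J^\star=1/(1-\kappa^2)$.
The noncausal block $\Delta=z^{-1}$ has cost $1/\eta^2$.
Any bound that also covers noncausal blocks is therefore too large by a factor of at least $1/\eta$.

Second, let
\[
L=\frac{\kappa z}{2}\Big(1+\Big(\frac{1+z}{2}\Big)^N\Big).
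\]
Then $\|L\|_\infty=|L(1)|=\kappa$, and $|L|\to\kappa/2$ almost everywhere as $N\to\infty$.
Thus,
\[
J^\star\le\int(1-|L|)^{-2}\ \longrightarrow\ (1-\kappa/2)^{-2}\le4 .
\]
A constant penalty $\Lambda=\sqrt\lambda$ gives a finite supremum in~\eqref{game} only if $\lambda\ge1/(1-\kappa^2)$, by the condition $\alpha\ge\bar\lambda$ at $z=1$.
The choice $p=0$ then shows that this supremum is at least $\lambda\|L\|_2^2$.
Since $\|L\|_2^2\to\kappa^2/4$, the best constant penalty is asymptotically too large by a factor of at least $\kappa^2/(32\eta)$.
By Corollary~\ref{cor:wass}, filtered penalties lose nothing in either example.

\section{Conclusions and Future Work}

For one causal LTI block satisfying the small-gain condition, we have shown that frequency-weighted penalties
$(i)$ give the exact worst-case $H_2$ cost when the block has one input or one output, and
$(ii)$ are accurate in general up to a factor of order $\min\{r,\ln(25/\eta)\}$, which is sharp for these penalties.
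We have also shown that $(iii)$ exact computation is NP-hard for blocks of unrestricted size.
We have not obtained a convex method for feedback design, where $L$ depends on the controller, and we have not treated block-diagonal uncertainty.
It also remains open whether some other tractable bound achieves a constant factor for all block sizes and margins.

\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

If $Y\in\mathcal{Y}$, then $g_1,g_2\succeq0$, and the Taylor polynomials of $Y$ converge to it in $H_2$.
Hence $\int f(Y)\le V(\alpha,\beta)$ for all penalties, and $J^\star\le\bar J$.
Let $\rho$ be the supremum in the lemma.
Clearly $0\le\rho\le\bar J$.
We prove that $\bar J\le\rho<\infty$.

Write $\upsilon:=\vect Y$ and $X:=(\upsilon\upsilon^*+\Phi)\,dm$.
The expectations of $f,g_1,g_2$ are affine in $(Y,X)$, with coefficients that are continuous in $z$.
They therefore extend, as measures, to the convex set $\mathcal{X}$ of pairs in which $Y\in H_2$ and $X$ is a symmetric matrix-valued measure with $X\succeq\upsilon\upsilon^*dm$.
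Let $\mathcal{L}$ denote the objective of~\eqref{opt} on $\mathcal{X}$, and let $M(X):=\tr X(\T)$.
Since $N_a\succeq\eta I$, there is a constant $c_0$ such that
\begin{equation}\label{coer}
\tr\E g_1\le c_0\,dm-\tfrac\eta2\tr X,\qquad \E f\le c_0\,(dm+\tr X).
\end{equation}
In particular, $\rho<\infty$.

Suppose that a pair in $\mathcal{X}$ satisfies $\E g_1\succeq0$ and $\E g_2\succeq0$.
We claim that its cost is at most $\rho$.
By~\eqref{coer}, $X$ has a bounded density, and so $Y$ is bounded.
The Fej\'er means $(Y_n,X_n)$ define policies, because $X_n\succeq\upsilon_n\upsilon_n^*\,dm$ by Jensen's inequality.
Their costs converge to the cost of $(Y,X)$.
By the uniform continuity of $L$, they satisfy $\E g_i\succeq-o(1)I$ uniformly on $\T$.
Multiplying $(Y_n,X_n)$ by $1-\varepsilon$ changes $\E g_i$ into $(1-\varepsilon)\E g_i+\varepsilon I$, so the scaled policy is admissible for large $n$.
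Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim.

For $c>0$, the set $\mathcal{X}_c:=\{(Y,X)\in\mathcal{X}:M(X)\le c\}$ is convex.
It is compact for the weak topology in $Y$ and the weak$^*$ topology in $X$.
The function $\mathcal{L}$ is continuous and affine in each of its two arguments.
By the minimax theorem~\cite{Sion1958}, which applies when both sets are convex and one is compact,
\[
\inf_{\alpha,\beta}\max_{\mathcal{X}_c}\mathcal{L}=\max_{\mathcal{X}_c}\inf_{\alpha,\beta}\mathcal{L}\le\rho .
\]
The inequality follows from the claim, since the inner infimum is $-\infty$ unless both measures $\E g_i$ are PSD.

Choose penalties for which $\mathcal{L}\le\rho_c:=\rho+1/c$ on $\mathcal{X}_c$.
We have $\mathcal{L}\ge0$ at $(Y,X)=(0,0)$.
Scaling any other pair into $\mathcal{X}_c$ therefore gives
\[
\mathcal{L}\le\rho_c\big(1+M(X)/c\big)\quad\text{on }\mathcal{X}.
\]
By~\eqref{coer}, the penalties $(\lambda_0I,0)$ with a large constant $\lambda_0$ give $\mathcal{L}\le c_1-M(X)$ for some $c_1\ge0$.
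For large $c$, combine the two choices with weights $1-\rho_c/c$ and $\rho_c/c$.
The resulting penalties satisfy $V\le\rho_c+c_1\rho_c/c$.
Letting $c\to\infty$ gives $\bar J\le\rho$.
The argument is unchanged if $\beta$ and $g_2$ are omitted. \qed

\section{Proof of Lemma~\ref{lem:delay}}\label{app:delay}

Fix $\varepsilon\in(0,1)$ and $z_0\in\T$.
Replace the given disc by a Fej\'er mean.
This preserves the center and the norm bound, and it changes the variance by an arbitrarily small amount.
Next, substitute $\zeta_j=\zeta^{k^j}$, where $k$ exceeds the degree in each variable.
Distinct monomials remain distinct, so the variance is unchanged.
Returning to the coordinate $Y$, we obtain a polynomial $\delta_{z_0}(\zeta)$ without constant term such that
\[
\|Z(z_0,Y(z_0)+\delta_{z_0}(\zeta))\|\le1\quad(\zeta\in\T),\qquad
\int|G(z_0)\delta_{z_0}(\zeta)H(z_0)|^2\,dm(\zeta)>\phi(z_0)-\varepsilon .
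\]
Because $Z$ is affine and $\|Z(z,0)\|\le1-\eta$, multiplying the response by $1-\varepsilon$ lowers the norm bound to $1-\varepsilon\eta$.
By continuity, for all $z$ near $z_0$ and all $\zeta\in\T$, the polynomial $\delta=\delta_{z_0}$ satisfies
\begin{equation}\label{local}
\big\|Z\big(z,(1-\varepsilon)(Y(z)+\delta(\zeta))\big)\big\|\le1-\frac{\varepsilon\eta}2,\qquad
\int|G(z)\delta(\zeta)H(z)|^2\,dm(\zeta)>\phi(z)-\varepsilon .
\end{equation}

By compactness, the upper half of $\T$ can be divided into finitely many arcs, on each of which one polynomial satisfies~\eqref{local}.
On the lower half, conjugate the coefficients.
This gives
\[
\delta(z,\zeta)=\sum_{j=1}^{d}c_j(z)\zeta^j ,
\]
where the $c_j$ are symmetric step functions, and~\eqref{local} holds for almost every $z$.

Let $\tilde\delta$ be obtained by replacing each $c_j$ by its Fej\'er mean of order $n$.
The function $\delta$ is bounded, and $Y$ and the coefficients of $Z$ are uniformly continuous.
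By convexity of the norm, for large $n$ we thus have
\[
\big\|Z\big(z,(1-\varepsilon)(Y(z)+\tilde\delta(z,\zeta))\big)\big\|\le1\qquad(z,\zeta\in\T).
\]
Since $\tilde\delta\to\delta$ in $L_2$, we may also assume that $\iint|G\tilde\delta H|^2\ge\int\phi-2\varepsilon$.

For $N\ge n$, the function
\[
Y_N(z):=(1-\varepsilon)\big(Y(z)+\tilde\delta(z,z^N)\big)
\]
is a polynomial with real coefficients, and it belongs to $\mathcal{Y}$.
Expand $f(Y_N)$ in powers of $z^N$, with coefficients that are continuous and independent of $N$.
By the Riemann--Lebesgue lemma, only the zeroth power contributes to the integral as $N\to\infty$.
Hence
\[
J^\star\ge\lim_{N\to\infty}\int f(Y_N)=\int f((1-\varepsilon)Y)+(1-\varepsilon)^2\iint|G\tilde\delta H|^2 .
\]
Letting $\varepsilon\to0$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\emph{Step 1: Reduction to Hermitian matrices.}
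Pad all matrices with zeros to make them square, and let $\Q$ ignore the added entries.
This preserves~\eqref{two}, and a disc for the padded problem restricts to a disc for the original one.
After multiplying on the left by a unitary matrix, we may assume that $Z_0\succeq0$.
Put
\[
W:=\frac{I+Z_0}2,\qquad P:=I-W=\frac{I-Z_0}{2},\qquad \tilde\Q(X):=\Q(W^{1/2}XW^{1/2}).
\]
Then $W\succeq I/2$, $P\preceq I/2$ and $I-Z_0^2=4WP$.
The matrix $\tilde\Theta:=W^{-1/2}\Theta W^{-1/2}$ has rank at most $r$ and satisfies
\[
\E\,\tilde\Theta\tilde\Theta^*\preceq8P,\qquad \E\,\tilde\Theta^*\tilde\Theta\preceq8P .
\]
Only second moments matter, so we may assume that $\Theta$ takes finitely many values.
For each value, of probability $\pi$, write $\sqrt{\pi/8}\,\tilde\Theta=S'+iS''$ with $S'$ and $S''$ Hermitian.
For $X=S'+iS''$, we have $S'^2+S''^2=(XX^*+X^*X)/2$ and $\tilde\Q(X)\le2\tilde\Q(S')+2\tilde\Q(S'')$.
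We thus obtain finitely many Hermitian matrices $S_i$, each of rank at most $2r$, with
\begin{equation}\label{herm}
\sum_iS_i^2\preceq P,\qquad \sum_i\tilde\Q(S_i)\ge\frac1{16}\E\,\Q(\Theta).
\end{equation}

\emph{Step 2: Reduction to projections.}
We construct finitely many nonzero orthogonal projections $\Pi_j$ and weights $s_j>0$ such that
\begin{equation}\label{proj}
\sum_js_j\Pi_j\preceq P,\qquad \sum_js_j\tilde\Q(\Pi_j)\ge\frac1{32\ell}\E\,\Q(\Theta).
\end{equation}
For $\ell=r$, take the spectral projections of the $S_i$ for nonzero eigenvalues, weighted by the squared eigenvalues.
Each $S_i$ has at most $2r$ such terms, so~\eqref{proj} follows from~\eqref{herm} and the Cauchy--Schwarz inequality.

For $\ell=\ln(25/\eta)$, let $S:=\sum_i\epsilon_iS_i$ with independent uniform signs, and let $\Omega:=\E S^2=\sum_iS_i^2$.
Then $\E\,\tilde\Q(S)=\sum_i\tilde\Q(S_i)$ and
\[
\E S^4=\Omega^2+\sum_{i\ne j}\big(S_iS_j^2S_i+S_iS_jS_iS_j\big)\preceq\Omega^2+2\sum_iS_i\Omega S_i\preceq3\|\Omega\|\,\Omega\preceq\tfrac32P .
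\]
The first inequality uses $X^2+X^{*2}\preceq XX^*+X^*X$ with $X=S_iS_j$.

Let $\Pi(t)$ be the spectral projection of $S$ onto $(t,\infty)$ for $t>0$, and onto $(-\infty,t)$ for $t<0$.
Then $S=\int_{\mathbb{R}}\operatorname{sgn}(t)\Pi(t)\,dt$.
Put $\tau:=\sqrt\eta/2$ and $\omega(t):=\tau+|t|+|t|^3$.
We have
\[
\int_{\mathbb{R}}\frac{dt}{\omega(t)}\le2\ln(1+1/\tau)+1\le\ln(9e/\eta)\le\ell .
\]
The Cauchy--Schwarz inequality therefore gives
\[
\tilde\Q(S)\le\ell\int_{\mathbb{R}}\omega(t)\,\tilde\Q(\Pi(t))\,dt .
\]
The assumption $\|Z_0\|\le1-\eta/2$ implies $P\succeq\tau^2I$.
Using $\tau(S^2)^{1/2}\preceq(\tau^2I+S^2)/2$, we obtain
\[
\E\int_{\mathbb{R}}\omega(t)\Pi(t)\,dt=\E\Big[\tau(S^2)^{1/2}+\frac{S^2}2+\frac{S^4}4\Big]\preceq\Big(\frac12+1+\frac38\Big)P\preceq2P .
\]
Only finitely many nonzero projections occur as values of $\Pi(t)$.
Give each of them half of its expected mass under $\omega(t)\,dt$.
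These weights satisfy~\eqref{proj}.

\emph{Step 3: Construction of the disc.}
With one variable $\zeta_j\in\mathbb{D}$ for each projection, define
\[
U(\zeta):=I+\sum_j\frac{2s_j\zeta_j}{1-\zeta_j}\,\Pi_j,\qquad
\Psi(\zeta):=2W^{1/2}U(\zeta)^{-1}W^{1/2}-I .
\]
Since $\re\frac{2\zeta_j}{1-\zeta_j}\ge-1$, we have $\re U\succeq I-P=W$.
Thus $\tilde U:=W^{-1/2}UW^{-1/2}$ satisfies $\re\tilde U\succeq I$.
It is therefore invertible, and $(2I-\tilde U)^*(2I-\tilde U)\preceq\tilde U^*\tilde U$.
It follows that $\Psi=2\tilde U^{-1}-I$ is a contraction.
Also $\Psi(0)=2W-I=Z_0$, so $\Psi$ is a disc through $Z_0$.

If all variables except $\zeta_j$ are zero, then
\[
\Psi-Z_0=-\frac{4s_j\zeta_j}{1-(1-2s_j)\zeta_j}\,W^{1/2}\Pi_jW^{1/2}.
\]
Here $0<s_j\le1/2$, because $s_j\Pi_j\preceq P$.
The squared Taylor coefficients of the scalar factor sum to $4s_j/(1-s_j)\ge4s_j$.
Keeping only the monomials in a single variable, we see that the $\Q$-variance of $\Psi$ is at least $4\sum_js_j\tilde\Q(\Pi_j)$.
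By~\eqref{proj}, the result follows. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

For $k=1,\dots,n$, let $\sigma_k:=(1-4^{-k})^{1/2}$ and $v_k:=2^{-k/2}$.
Take
\[
L=z\diag(\sigma_k),\qquad H=v,\qquad G=v^\top\diag(\sigma_k),\qquad F=0 .
\]
Then $N_a=N_b=\diag(4^{-k})$ and $\eta=1-\sigma_n\ge4^{-n}/2$.
Clearly $J^\star>0$.
The policy with $Y=0$ and $\delta=\pm\diag(2^k)$ has $\E g_1=0$ and $\E g_2=0$.
Hence $\bar J\ge(\sum_k\sigma_k)^2\ge3n^2/4$.
It remains to show that $J^\star=O(n)$.

Let $Y\in\mathcal{Y}$ and $\phi_{kl}:=v_kv_l(LY)_{kl}$, so that $\int f(Y)=\|\sum_{k,l}\phi_{kl}\|_2^2$.
Since $L(0)=0$, integrating $g_1\succeq0$ and $g_2\succeq0$ gives $\|Y_{kl}\|_2\le2^{\min\{k,l\}}$.
The bound $\|Z\|\le1$ gives $|Y_{kl}|\le2\cdot2^{k+l}$.
Therefore,
\begin{equation}\label{entries}
\|\phi_{kl}\|_2\le2^{-|k-l|/2},\qquad \|\phi_{kl}\|_\infty\le2\cdot2^{(k+l)/2}.
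\end{equation}
The matrix in~\eqref{pr} is PSD and has mean $I$.
Each entry of $LY+(LY)^*$ thus has $L_1$ norm at most $2$, and so
\[
\int|\phi_{kl}+\overline{\phi_{lk}}|\le2\cdot2^{-(k+l)/2}.
\]
All the functions $\phi_{kl}$ are analytic and vanish at zero, which implies that $\int\overline{\phi_{lk}}\,\overline{\phi_{k'l'}}=0$.
Consequently,
\[
\Big|\int\phi_{kl}\overline{\phi_{k'l'}}\Big|
=\Big|\int(\phi_{kl}+\overline{\phi_{lk}})\,\overline{\phi_{k'l'}}\Big|
\le4\cdot2^{(k'+l'-k-l)/2}.
\]
The same estimate holds with the two index pairs exchanged.
Taking the geometric mean of the better of these estimates and the Cauchy--Schwarz bound from~\eqref{entries}, we obtain
\[
\Big|\int\phi_{kl}\overline{\phi_{k'l'}}\Big|\le2\cdot2^{-(|k-l|+|k'-l'|+|k+l-k'-l'|)/4}.
\]
There are fewer than $2n$ values of $k+l$.
Once this value is fixed, the three differences in the exponent determine all four indices.
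Hence $\int f(Y)\le4n\big(\sum_{j\in\mathbb{Z}}2^{-|j|/4}\big)^3$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from the NP-hard problem of finding the maximum cut size $\mathrm{MC}$ of a simple graph on $\{1,\dots,n\}$~\cite{Garey1976}.
In this proof, $O(\cdot)$ hides a fixed polynomial in $n$.
Let $L=0$ and $G=H=\diag(1,\dots,n)$.
Let $F_{ij}:=\varepsilon|i^2-j^2|/(ij)$ if $\{i,j\}$ is an edge, and $F_{ij}:=0$ otherwise, where $\varepsilon>0$ is small.

For a complex contraction $\Delta$, put
\[
e_{ij}:=|i^2-j^2|\Delta_{ij},\qquad
d_i:=(I-\Delta\Delta^*)_{ii}+(I-\Delta^*\Delta)_{ii}\ge0 .
\]
The identity $2i^2j^2=i^4+j^4-(i^2-j^2)^2$ gives $|F+G\Delta H|^2=|F|^2+\sum_ii^4+\psi(\Delta)$, where
\[
\psi(\Delta):=-\mathcal{D}+2\varepsilon\sum_{\text{edges }\{i,j\}}\re(e_{ij}+e_{ji}),\qquad
\mathcal{D}:=\frac12\sum_ii^4d_i+\frac12\sum_{i\ne j}|e_{ij}|^2 .
\]
We first show that
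\begin{equation}\label{cut}
\psi(\Delta)\le2\varepsilon^2\sum_{\text{edges }\{i,j\}}\big(1-\re(\Delta_{ii}\Delta_{jj})\big)+O(\varepsilon^3).
\end{equation}
This is clear if $\psi(\Delta)\le0$.
Otherwise, $\mathcal{D}\le2\varepsilon n\sqrt{2\mathcal{D}}$, and so $\mathcal{D}=O(\varepsilon^2)$.
The off-diagonal entries of $\Delta$ are then $O(\varepsilon)$, and $|\Delta_{ii}|^2=1-O(\varepsilon^2)$.
The PSD matrix $I-\Delta\Delta^*$ has diagonal entries $O(\varepsilon^2)$, so all of its entries are $O(\varepsilon^2)$.
Its $(j,i)$ entry yields
\[
\Delta_{ji}\overline{\Delta_{ii}}+\Delta_{jj}\overline{\Delta_{ij}}=O(\varepsilon^2).
\]
With $\theta:=\Delta_{ii}\Delta_{jj}$, this gives $e_{ji}=-\theta\,\overline{e_{ij}}+O(\varepsilon^2)$.
The edge $\{i,j\}$ therefore contributes
\[
-|e_{ij}|^2+2\varepsilon\re\big((1-\bar\theta)e_{ij}\big)+O(\varepsilon^3)
\le\varepsilon^2|1-\theta|^2+O(\varepsilon^3)\le2\varepsilon^2(1-\re\theta)+O(\varepsilon^3).
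\]
The remaining terms of $\psi$ are nonpositive, which proves~\eqref{cut}.

Now let $\Delta$ be a block as in~\eqref{cost}.
By analyticity, $\int\Delta_{ii}\Delta_{jj}=\Delta_{ii}(0)\Delta_{jj}(0)$, and each $\Delta_{ii}(0)$ is a real number in $[-1,1]$.
A multi-affine function on a cube is maximized at a vertex.
Integrating~\eqref{cut} thus gives $\int\psi(\Delta)\le4\varepsilon^2\mathrm{MC}+O(\varepsilon^3)$.

Conversely, let $\sigma\in\{-1,1\}^n$ describe a maximum cut.
Define a real skew-symmetric matrix by $S_{ij}:=(\sigma_i-\sigma_j)/|i^2-j^2|$ on edges and $S_{ij}:=0$ elsewhere.
The constant block $\Delta=\diag(\sigma)e^{\varepsilon S}$ is orthogonal.
It has $e_{ij}=2\varepsilon+O(\varepsilon^2)$ on cut edges, and $e_{ij}=O(\varepsilon^2)$ for all other pairs.
Hence $\psi(\Delta)=4\varepsilon^2\mathrm{MC}+O(\varepsilon^3)$.
We conclude that
\[
J^\star=|F|^2+\sum_ii^4+4\varepsilon^2\,\mathrm{MC}+O(\varepsilon^3).
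\]
For a sufficiently small inverse-polynomial $\varepsilon$, an approximation of $J^\star$ within $\varepsilon^2$ determines $\mathrm{MC}$. \qed

\end{document}
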